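# A projection method of optimal dimension-free complexity for constrained systems of Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many evaluations and projections a deterministic method needs, in the worst case over all dimensions, to find a point $x$ of a closed convex set $C$ with $\|F(x)\|\le\varepsilon$. Here $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, it has a zero in $C$ within distance $R$ of the starting point, and $\varepsilon$ is sufficiently small. The number of evaluations is of order $(LR/\varepsilon)^2$ if only values of $F$ are available, and of order $\min\{(LR/\varepsilon)^2,(LMR^3/\varepsilon^2)^{2/5}\}$ if an $M$-Lipschitz Jacobian is available as well. The exponents $2$ and $4/5$ are twice those of the unconstrained problem, and one half-space constraint is enough to cause this. The number of projections is of order $LR/\varepsilon$, even if each projection may be taken onto the intersection of $C$ with a fixed number of hyperplanes. A method that uses only regularized linear systems and ordinary projections attains the evaluation and projection bounds simultaneously.

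**Keywords** Projection method · Constrained system of monotone equations · Regularized Newton method · Oracle complexity

**Mathematics Subject Classifications** 90C30 · 65H10 · 47H05 · 90C60

## 1 Introduction

Given a monotone mapping $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $C\subseteq\mathbb R^n$, we study the system

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Its solution set is denoted by $S$. A point $x\in C$ with $\|F(x)\|\le\varepsilon$ is called an *$\varepsilon$-solution*. We write $L$ and $M$ for Lipschitz constants of $F$ and $F'$, and $R$ for a bound on the distance from the starting point to $S$.

Problem (1.1) is usually solved by Levenberg–Marquardt methods [7] or by descendants of the hyperplane projection method of Solodov and Svaiter [12], such as that of Wang et al. [15]. Wang and Wang [14] refined the latter with an idea from [13]. Their method, called Alg-MP, solves

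$$F(x^k)+(G_k+\mu_kI)(\bar x^k-x^k)=0,\qquad \mu_k=\gamma_1\|F(x^k)\|^{1/2},$$

where $G_k$ is typically $F'(x^k)$. It then finds $y^k\in[x^k,\bar x^k]$ by a line search and projects $x^k$ onto $C\cap H_k$, where $H_k=\{x\mid\langle F(y^k),x-y^k\rangle=0\}$. The method converges globally, and superlinearly under an error bound on a full neighbourhood of a solution. Such a bound forces the constrained and unconstrained solution sets to agree locally [2], so this rate says nothing about the cost of the constraint.

Alg-MP has two resources that the simplest projection method lacks: a Jacobian, and projections onto sections of $C$. We ask how much each of them can save in the worst case, however it is used.

With $G_k=0$ and $\mu_k=2L$, the usual Fejér inequality gives an $\varepsilon$-solution in $O((LR/\varepsilon)^2)$ iterations, as in the pointwise analysis of [10]. We know of no better dimension-free bound for (1.1). Much faster methods exist for unconstrained equations and for variational inequalities. They need $O(LR/\varepsilon)$ values of $F$ [4,17], or $O((MR^2/\varepsilon)^{2/5})$ values and Jacobians [19]. The latter bound was obtained independently, up to logarithms, in [6,18], and it matches the lower bound of [5]. These results do not settle (1.1), because a solution of the variational inequality need not be a zero of $F$. For $F(x_1,x_2)=(x_2,-x_1)$ and $C=\{x_2=0\}$, every point of $C$ solves the variational inequality, whereas $S=\{0\}$.

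For deterministic methods, in the worst case over all dimensions, we prove that the following orders are exact.

| Operation counted | Optimal number | Range of $\varepsilon$ |
|---|---|---|
| Evaluations of $F$ alone | $(LR/\varepsilon)^2$ | $128\varepsilon<LR$ |
| Evaluations of $F$ and $F'$ | $\min\{(LR/\varepsilon)^2,\ (LMR^3/\varepsilon^2)^{2/5}\}$ | $128\varepsilon<\min\{LR,MR^2\}$ |
| Projections, each with a fixed number of cuts | $LR/\varepsilon$ | $128\varepsilon<LR$ |

Thus derivative-free projection methods cannot be accelerated in their number of evaluations, even when $F$ is affine and $C$ is a half-space. The Jacobian lowers the exponent from $2$ to $4/5$, but not to the unconstrained value $2/5$. Cutting $C$ by a fixed number of hyperplanes changes none of these orders. One algorithm, which needs neither $L$ nor $M$, attains the evaluation and projection bounds together. For fixed $L,M,R$ it uses $O(1/\varepsilon)$ linear systems and projections, while Alg-MP can need a number of iterations of order $\varepsilon^{-2}$ on affine problems in $\mathbb R^3$.

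Several of our tools are borrowed. The exponent $2/5$ comes from combining anchoring with a prediction of the next proximal point, as in [6,18,19]. Our Algorithm 3.1 is a restarted variant of that idea, with a relative error test in the tradition of [10,12]. Nesting solvers in order to count two oracles separately is known as sliding [8,9], and our primal–dual operator has the monotone-plus-skew form of [3]. The lower bounds use resisting oracles [11] and chain constructions, as in [5,16].

Two constructions are specific to (1.1). In the upper bound, we attach the constraint with a weight of only $\varepsilon/(4R)$, which works because (1.1) admits the multiplier zero. In the lower bound, one constrained coordinate turns a strong monotonicity modulus $m$ into a residual of order $R\sqrt{Lm}$.

Section 2 fixes the assumptions and the basic notions. Section 3 describes the algorithm and proves that it terminates, and Sect. 4 counts its operations. Section 5 gives the examples that yield the lower bounds.

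## 2 Preliminaries

We use Euclidean and spectral norms. The projection onto a closed convex set $\Omega$ is $P_\Omega[\cdot]$, and $N_C$ is the normal cone mapping of $C$. All constants hidden in $O(\cdot)$ are absolute.

**Assumption:**

(A1) $S\ne\emptyset$, $x^0\in C$ and $\operatorname{dist}(x^0,S)\le R$;

(A2) $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$;

(A3) $F$ is differentiable and $F'$ is $M$-Lipschitz on $\mathbb R^n$.

An *evaluation* returns $F(x)$ and $F'(x)$ at a chosen $x\in\mathbb R^n$. In the *derivative-free case* it returns $F(x)$ only, (A3) is dropped, and we put $M=\infty$. An entry of a minimum that contains $M=\infty$ is to be omitted.

A *projection with $q$ cuts* receives a point $x$ and an intersection $\Pi$ of at most $q$ hyperplanes or closed half-spaces. It returns $P_{C\cap\Pi}[x]$, or reports that $C\cap\Pi$ is empty. Alg-MP uses $q=1$, and our algorithm uses $q=0$.

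Put $\ell_{\hat x}(x)=F(\hat x)+G(x-\hat x)$, where $G=F'(\hat x)$, or $G=0$ in the derivative-free case. This mapping is monotone, and

$$\|F(x)-\ell_{\hat x}(x)\|\le\min\{2L,M\|x-\hat x\|\}\,\|x-\hat x\|. \tag{2.1}$$

We need two standard facts [1]. The sum of a maximal monotone operator and a continuous monotone mapping defined everywhere is maximal monotone. If $A$ is maximal monotone and $\mu>0$, then for every $c$ the inclusion

$$c\in A(w)+\mu w \tag{2.2}$$

has a unique solution $w^+$. Strong monotonicity of $A+\mu I$ gives

$$\mu\|w-w^+\|\le\|v+\mu w-c\|\qquad\text{for all } v\in A(w). \tag{2.3}$$

If $c=\mu w^0$ and $0\in A(w^*)$, then $\langle w^0-w^+,w^+-w^*\rangle\ge0$, and hence

$$\|w^+-w^0\|\le\|w^*-w^0\|. \tag{2.4}$$

A *routine* for $A$ receives data $(c,\mu,\hat w)$, where $\hat w$ is a guess for $w^+$, and returns a pair $(w,v)$ with $v\in A(w)$. One call is a *trial*, and $r=\|\hat w-w^+\|$ is its *offset*. The trial *succeeds* if

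$$\|v+\mu w-c\|\le\frac{\mu}{10}\|w-\hat w\|. \tag{2.5}$$

For $0<K<\infty$, the routine has *type $(K,M)$* if every trial with $\min\{K,Mr\}\le\mu/40$ succeeds. All our routines come from the following lemma.

**Lemma 2.1** *Let $A=\hat A+E$, where $\hat A$ is monotone and $E$ is single-valued with*

$$\|E(w)\|\le\min\{K,M\|w-\hat w\|\}\,\|w-\hat w\|\qquad\text{for all } w.$$

*Suppose that $\min\{K,Mr\}\le\mu/40$ and that $\hat v\in\hat A(w)$ satisfies*

$$\|\hat v+\mu w-c\|\le\frac{\mu}{20}\|w-\hat w\|. \tag{2.6}$$

*Then $\|w-\hat w\|\le2r$, and (2.5) holds with $v=\hat v+E(w)$.*

*Proof* Since $c-E(w^+)\in\hat A(w^+)+\mu w^+$, strong monotonicity gives

$$\mu\|w-w^+\|\le\|\hat v+\mu w-c\|+\|E(w^+)\|\le\frac\mu{20}\|w-\hat w\|+\frac{\mu r}{40}.$$

Together with $\|w-\hat w\|\le\|w-w^+\|+r$, this yields $\|w-\hat w\|\le2r$. Therefore $\|E(w)\|\le\frac\mu{20}\|w-\hat w\|$, and (2.5) follows from (2.6). □

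## 3 Algorithm and convergence analysis

We first describe a scheme for a general maximal monotone operator $A$. It will be used at two levels.

**Algorithm 3.1**

**Step 0.** Take a routine for $A$, a point $w^0$ and a number $\bar m>0$. Make the trials $(mw^0,m,w^0)$ for $m=\bar m,2\bar m,4\bar m,\dots$ until one succeeds. Let $(y,v)$ be its result.

**Step 1** (checkpoint). If the stopping rule holds, return $(y,v)$. Otherwise set $m:=m/2$, and then $\lambda:=1/m$ and $\tau:=0$.

**Step 2** (round). Do the following twice, breaking off at the first failure. Put $b=v+m(y-w^0)$ and make the trial with

$$c=mw^0+y/\lambda,\qquad \mu=m+1/\lambda,\qquad \hat w=y-\lambda b. \tag{3.1}$$

If it succeeds, replace $(y,v)$ by its result.

**Step 3.** If a trial of this round failed, set $\lambda:=\lambda/2$ and go to Step 2. Otherwise set $\tau:=\tau+\lambda$ and then $\lambda:=\min\{2\lambda,1/m\}$. Go to Step 2 if $m\tau<2$, and to Step 1 if not.

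A round is *successful* if both its trials succeed, and $\lambda$ is its *step*. The rounds between two consecutive checkpoints form a *stage*.

An *inner run* for an inclusion $c\in\hat A(w)+\mu w$, started at $\hat w$, is Algorithm 3.1 applied to $w\mapsto\hat A(w)+\mu w-c$ with $w^0=\hat w$ and $\bar m=\mu$. It stops at the checkpoint where $m=\mu/64$. Its output provides a point $w$ and a vector $\hat v\in\hat A(w)$.

We now return to (1.1). For $\omega>0$ and $w=(x,p)\in\mathbb R^n\times\mathbb R^n$, define

$$A(x,p)=\{(F(x)+\omega p,\ \omega(z-x))\mid z\in C,\ p\in N_C(z)\}. \tag{3.2}$$

This is the sum of $(x,p)\mapsto\{F(x)\}\times\omega N_C^{-1}(p)$ and the skew *coupling* $\omega(p,-x)$. It is therefore maximal monotone. Every $(x^*,0)$ with $x^*\in S$ is a zero of $A$. A vector $v=(v_1,v_2)\in A(x,p)$ determines the feasible point $z=x+v_2/\omega$.

For $\theta>0$, the system $\omega z+\theta p=d$, $p\in N_C(z)$ is solved by one projection:

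$$z=P_C[d/\omega],\qquad p=(d-\omega z)/\theta. \tag{3.3}$$

**Algorithm 3.2**

**Step 0.** Given $x^0$, $R$ and $\varepsilon$, set $\omega=\varepsilon/(4R)$ and $w^0=(x^0,0)$.

**Step 1.** Apply Algorithm 3.1 to (3.2) with $\bar m=40\omega$; this is the *outer run*. At each of its checkpoints, evaluate $F$ at the current feasible point $z$, and stop with output $z$ if $\|F(z)\|\le\varepsilon$. Answer an outer trial $(c,\mu,\hat w)$, where $c=(c_1,c_2)$ and $\hat w=(\hat x,\hat p)$, by Step 2 if $\mu<40\omega$ and by Step 3 otherwise.

**Step 2** (linearize $F$). Let $\hat A$ be (3.2) with $F$ replaced by $\ell_{\hat x}$. Make an inner run for $c\in\hat A(w)+\mu w$, started at $\hat w$. Answer its trial $(c',\mu',(\tilde x,\tilde p))$ by solving

$$\begin{aligned}\ell_{\hat x}(x)+(\mu+\mu')x&=c_1+c_1'-\omega\tilde p,\\ \omega z+(\mu+\mu')p&=c_2+c_2'+\omega\tilde x,\qquad p\in N_C(z).\end{aligned} \tag{3.4}$$

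When the inner run ends, evaluate $F$ at its output $x$.

**Step 3** (freeze the coupling). Solve $\omega z+\mu p=c_2+\omega\hat x$, $p\in N_C(z)$. Obtain $x$ from an inner run for $F(x)+\mu x=c_1-\omega\hat p$, started at $\hat x$. Answer its trial $(c',\mu',\tilde x)$ by solving

$$\ell_{\tilde x}(x)+(\mu+\mu')x=c_1-\omega\hat p+c' \tag{3.5}$$

and evaluating $F$ at the solution.

At both levels, a trial returns the computed point together with the corresponding value of its own operator, formed with the computed $z$ where one occurs.

**Remark 3.1**

(1) Apart from evaluations, the algorithm only solves linear systems with matrices $G+\theta I$, $\theta>0$, and computes the projections (3.3).

(2) Step 2 makes many projections for one linearization, while Step 3 makes many linearizations for one projection. Switching between them is what makes both counts optimal.

(3) The algorithm works to a prescribed accuracy. We make no claim about its local order of convergence.

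We begin the analysis with Algorithm 3.1 for a general operator.

**Lemma 3.1** *Let a successful trial (3.1) change $(y,b)$ into $(y',b')$. Put $\Delta=b'-b$ and $e=b'+(y'-y)/\lambda$. Then*

$$\|e\|\le\tfrac14\|\Delta\|,\qquad r\le\tfrac32\lambda\|\Delta\|,\qquad (1+m\lambda)\|b'\|^2+\tfrac38\|\Delta\|^2\le\|b\|^2. \tag{3.6}$$

*Proof* The residual in (2.5) is $e$, and $y'-\hat w=\lambda(e-\Delta)$. Since $m\lambda\le1$, we have $1\le\mu\lambda\le2$. Thus (2.5) gives $\|e\|\le\frac15(\|e\|+\|\Delta\|)$, which is the first inequality. The second follows from $r\le\|y'-\hat w\|+\|e\|/\mu$, a consequence of (2.3).

Strong monotonicity gives $\langle\Delta,y'-y\rangle\ge m\|y'-y\|^2$. As $y'-y=\lambda(e-b')$, we obtain

$$\langle\Delta,e-b'\rangle\ge m\lambda\|e-b'\|^2\ge m\lambda\left(\tfrac12\|b'\|^2-\|e\|^2\right).$$

Hence

$$\|b'\|^2-\|b\|^2+\|\Delta\|^2=2\langle\Delta,b'\rangle\le2\|\Delta\|\|e\|+2\|e\|^2-m\lambda\|b'\|^2\le\tfrac58\|\Delta\|^2-m\lambda\|b'\|^2.$$

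This is the third inequality. □

**Lemma 3.2** *Suppose that $A$ has a zero, that $D=\operatorname{dist}(w^0,A^{-1}(0))$, and that the routine has type $(K,M)$. Then Step 0 and every stage of Algorithm 3.1 are finite. At every checkpoint,*

$$\|y-w^0\|\le2D,\qquad\|v\|\le3mD. \tag{3.7}$$

*In a stage with parameter $m$, every step is at least $\min\{1/m,1/(80K)\}$, and the successful trials satisfy*

$$\sum\|\Delta\|^2\le43\,m^2D^2. \tag{3.8}$$

*Proof* Trials with $\mu\ge40K$ succeed. So Step 0 is finite, and a failed round has $\lambda>1/(40K)$. This gives the lower bound on the steps and the finiteness of each stage.

We claim that $b=v+m(y-w^0)$ satisfies $\|b\|\le mD$ at every checkpoint. By (2.3) and (2.4), we always have $\|y-w^0\|\le D+\|b\|/m$, so the claim implies (3.7). After Step 0, (2.5) gives $\|b\|\le\frac1{10}(mD+\|b\|)$, and the claim holds.

Suppose that it holds at a checkpoint. After $m$ is halved, the new $b$ equals the old one minus $m(y-w^0)$, so $\|b\|\le4mD$. Summing the last inequality of (3.6) proves (3.8). The successful trials of the stage satisfy $\sum m\lambda\ge2m\tau\ge4$, and $1+t\ge2^t$ on $[0,1]$. By (3.6), the stage therefore divides $\|b\|^2$ by at least $16$. This proves the claim at the next checkpoint. □

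**Lemma 3.3** *The output of an inner run whose routine has some type $(K,M)$ satisfies (2.6). Under (A2) and (A3), or under (A2) in the derivative-free case, the routines of Algorithm 3.2 have the following properties:*

(1) *the inner routines in Steps 2 and 3 have types $(\omega,\infty)$ and $(2L,M)$, respectively;*

(2) *the outer routine has type $(\omega,M)$, and every outer trial answered by Step 3 succeeds.*

*Proof* Let $\hat r$ be the distance from $\hat w$ to the exact solution of the inclusion treated by the inner run. By (3.7), $\|\hat v+\mu w-c\|\le3\mu\hat r/64$. Then (2.3) gives $\|w-\hat w\|\ge61\hat r/64$, and (2.6) follows because $3/61<1/20$.

System (3.4) is the inner trial inclusion with the coupling frozen at $\tilde w=(\tilde x,\tilde p)$. The omitted term has norm $\omega\|w-\tilde w\|$. Equation (3.5) is the inner trial equation with $F$ replaced by $\ell_{\tilde x}$, and the omitted term is bounded by (2.1). Both are solved exactly, so Lemma 2.1 proves (1).

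In Step 3, take for $\hat A$ the operator (3.2) with the coupling frozen at $\hat w$. The second block of $c\in\hat A(w)+\mu w$ is solved exactly, and the residual of the first is at most $\frac\mu{20}\|x-\hat x\|$. Thus (2.6) holds. Since $\omega\le\mu/40$, the trial succeeds by Lemma 2.1.

In Step 2 we have $\omega>\mu/40$. The condition $\min\{\omega,Mr\}\le\mu/40$ can then hold only if $M<\infty$ and $Mr\le\mu/40$. In that case the trial succeeds by (2.1) and Lemma 2.1. □

**Theorem 3.1** *Suppose that (A1)–(A3) hold, or that (A1) and (A2) hold in the derivative-free case. If $0<\varepsilon\le LR$, then Algorithm 3.2 stops with an $\varepsilon$-solution, and every outer stage has*

$$m>m_*:=\frac{\omega^2}{4L}=\frac{\varepsilon^2}{64LR^2}. \tag{3.9}$$

*Proof* For the outer run, $D\le R$. At a checkpoint with $y=(x,p)$, (3.2) gives $F(x)=v_1-\omega p$ and $z-x=v_2/\omega$. Using (3.7) and $\omega\le L/4$, we get

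$$\|F(z)\|\le\|F(x)\|+L\|z-x\|\le\omega\|p\|+\Big(1+\frac L\omega\Big)\|v\|\le2\omega R+\frac{4LRm}{\omega}. \tag{3.10}$$

If $m\le2m_*$, the right-hand side is at most $4\omega R=\varepsilon$. Hence $m$ is halved only when $m>2m_*$. All stages and inner runs are finite by Lemmas 3.2 and 3.3, and the result follows. □

## 4 Complexity estimates

The main task is to count the rounds with short steps. Call a successful round a *turn* if it immediately follows a failed round. The next lemma shows that a turn with a short step uses up a large part of the sum in (3.8).

**Lemma 4.1** *Let the routine have type $(K,M)$ with $M<\infty$. The increments $\Delta_1,\Delta_2$ of a turn with step $\lambda$ satisfy*

$$200M\lambda^2(\|\Delta_1\|+\|\Delta_2\|)\ge1.$$

*Proof* The preceding failed trial had step $2\lambda$ and started from the same pair $(y,b)$ as the turn. Let $\hat w=y-2\lambda b$, $\mu\ge1/(2\lambda)$ and $r$ refer to that trial. Let $(y_i,b_i,e_i)$, $i=1,2$, refer to the two trials of the turn. Then $y_2=y+\lambda(e_1+e_2-b_1-b_2)$, and so

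$$y_2-\hat w=\lambda(e_1+e_2-2\Delta_1-\Delta_2),\qquad b_2+\frac{y_2-y}{2\lambda}=\frac{e_1+e_2+\Delta_2}{2}.$$

The second vector is the residual of $y_2$ in the inclusion of the failed trial. By (2.3) and (3.6),

$$r\le\|y_2-\hat w\|+\lambda\|e_1+e_2+\Delta_2\|\le\tfrac52\lambda(\|\Delta_1\|+\|\Delta_2\|).$$

The failure implies $Mr>\mu/40\ge1/(80\lambda)$, and the assertion follows. □

**Lemma 4.2** *Under the assumptions of Lemma 3.2, the steps of all trials in a stage with parameter $m$ satisfy*

$$\sum\lambda\le34/m. \tag{4.1}$$

*The number of these trials is $O(1+\Psi(m))$, where $\Psi(m)=\min\{K/m,(MD/m)^{2/5}\}$.*

*Proof* The steps of the successful rounds add up to $\tau<3/m$. The steps in a maximal string of failed rounds add up to less than twice the first of them. That first step is $1/m$ if the string opens the stage. Otherwise it is at most twice the step of the preceding successful round. So the steps of all rounds add up to at most $\tau+2/m+4\tau\le17/m$. A round has at most two trials, which proves (4.1). By the lower bound on the steps in Lemma 3.2, there are $O(1+K/m)$ rounds.

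Now let $M<\infty$, and put $N=1+(MD/m)^{2/5}$ and $\lambda_*=1/(mN)$. At most $17N$ rounds have a step of at least $\lambda_*$. Call the other rounds short.

Assign a short failed round to the next turn, which exists because the stage ends with a successful round. Assign a short successful round to the latest turn, possibly itself. This turn exists because a step below $1/m$ can occur only after a failure.

Consider a turn with step $\lambda$. The failed rounds assigned to it have distinct steps of the form $2^j\lambda<\lambda_*$ with $j\ge0$, and so do the successful ones. The turn therefore receives no round if $\lambda\ge\lambda_*$, and at most $2\lambda_*/\lambda\le2(\lambda_*/\lambda)^4$ rounds otherwise. By Lemma 4.1 and (3.8),

$$\sum_{\text{turns}}\Big(\frac{\lambda_*}{\lambda}\Big)^4=O(\lambda_*^4M^2m^2D^2)=O\Big(\frac{(MD/m)^2}{N^4}\Big)=O(N).$$

Hence there are $O(N)$ rounds in all. □

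**Lemma 4.3** *Under the assumptions of Theorem 3.1, an outer trial with offset $r$ costs*

(1) *two evaluations and $O(1+\omega/\mu)$ projections in Step 2;*

(2) *one projection and $O(1+\min\{L/\mu,(Mr/\mu)^{2/5}\})$ evaluations in Step 3.*

*Proof* Consider an inner run with a routine of type $(K,M)$, and define $\Psi$ with $D=\hat r$, the distance from its starting point to its exact solution. By (2.4), the trials in its Step 0 have offsets at most $\hat r$. So Step 0 ends as soon as $m\ge40\min\{K,M\hat r\}$, if not earlier. The number of these trials and the number of stages are both

$$O\big(\log(2+\min\{K,M\hat r\}/\mu)\big)=O(1+\Psi(\mu)).$$

Since $\Psi(2m)\le2^{-2/5}\Psi(m)$, Lemma 4.2 shows that the whole run makes $O(1+\Psi(\mu))$ trials.

In Step 2 an inner trial costs one projection and no evaluation, which proves (1). In Step 3 it costs two evaluations and no projection. Moreover, $\hat r\le2r$ there, by Lemma 2.1 applied to the exact solution of the inclusion with frozen coupling. This proves (2). □

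We can now prove the upper bounds.

**Theorem 4.1** *Suppose that (A1)–(A3) hold and $0<\varepsilon\le LR$. Then Algorithm 3.2 finds an $\varepsilon$-solution with $O(LR/\varepsilon)$ projections onto $C$ and*

$$O\left(\log\frac{2LR}{\varepsilon}+\min\left\{\Big(\frac{LR}{\varepsilon}\Big)^2,\Big(\frac{LMR^3}{\varepsilon^2}\Big)^{2/5}\right\}\right) \tag{4.2}$$

*evaluations. The number of linear systems is at most the sum of the two counts. The logarithm can be omitted if $\varepsilon\le MR^2$.*

*In the derivative-free case, under (A1) and (A2), the algorithm uses $O(LR/\varepsilon)$ projections and $O((LR/\varepsilon)^2)$ evaluations.*

*Proof* Put $\Gamma(m)=\min\{L/m,(MR/m)^{2/5}\}$ and fix an outer stage with parameter $m$. By Lemmas 3.3 and 4.2, it has

$$O\big(1+\min\{\omega/m,(MR/m)^{2/5}\}\big)$$

trials. Since $1/\mu\le\lambda$, Lemma 4.3 and (4.1) show that it uses $O(1+\omega/m)$ projections.

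For the evaluations, we sum over the trials answered by Step 3. First, $\sum L/\mu\le34L/m$. Second, all these trials succeed. So, for $M<\infty$, (3.6), Hölder's inequality, (3.8) and (4.1) give

$$\sum\Big(\frac{Mr}{\mu}\Big)^{2/5}\le(2M)^{2/5}\sum\lambda^{4/5}\|\Delta\|^{2/5}\le(2M)^{2/5}\Big(\sum\lambda\Big)^{4/5}\Big(\sum\|\Delta\|^2\Big)^{1/5}=O\Big(\Big(\frac{MR}{m}\Big)^{2/5}\Big).$$

As $\omega\le L$, the stage and its final checkpoint use $O(1+\Gamma(m))$ evaluations.

Step 0 of the outer run consists of one trial, with $\mu=40\omega\ge m_*$ and $r\le R$. It costs one projection and $O(1+\Gamma(m_*))$ evaluations. By (3.9), there are at most $\log_2(640LR/\varepsilon)$ stages. The quantities $\omega/m$ and $\Gamma(m)$ grow geometrically from stage to stage, so their sums are $O(\omega/m_*)$ and $O(\Gamma(m_*))$. Substituting (3.9) gives both counts.

Each linear system is accompanied by a projection or an evaluation. Finally, if $\varepsilon\le MR^2$, which includes the case $M=\infty$, the minimum in (4.2) is at least $(LR/\varepsilon)^{2/5}$ and absorbs the logarithm. □

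## 5 Worst-case examples

In this section, a method is any deterministic rule that chooses its queries and its output from the input data and the earlier answers. All other computation is free. A method that makes fewer than $k$ queries is padded with arbitrary ones.

**Example 5.1** Fix $k\ge1$ and $d\ge3k+1$. Write $x=(\xi,s)\in\mathbb R^d\times\mathbb R$, and let $C=\{s\ge0\}$ and $x^0=0$. Put

$$\delta=\frac{R}{24k^{3/2}},\quad \rho=1-\frac1{4k},\quad \nu=\min\Big\{\frac L4,M\delta\Big\},\quad \eta=\min\Big\{R\sqrt{\frac{\nu L}{128k}},\frac{MR^2}{128}\Big\}.$$

For $M<\infty$, let $\varphi(t)=\cos(\pi t/2)$ and

$$\psi(t)=\begin{cases}0,&t\le0,\\ \rho t^2/(4\delta),&0\le t\le2\delta,\\ \rho(t-\delta),&t\ge2\delta.\end{cases}$$

In the derivative-free case, let $\varphi(t)=1-t$ and $\psi(t)=\rho t$.

Given orthonormal vectors $e_1,\dots,e_{2k}\in\mathbb R^d$, write $\xi_i=\langle e_i,\xi\rangle$ and define

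$$\Phi(\xi)=\nu\Big(\xi-16k\delta\,e_1-\sum_{i=1}^{2k-1}\psi(\xi_i)e_{i+1}\Big).$$

This mapping vanishes at $\xi^*=\sum_i\xi_i^*e_i$, where $\xi_1^*=16k\delta$ and $\xi^*_{i+1}=\psi(\xi_i^*)$. With $u=k^{-1/2}\sum_{i>k}e_i$ and $\zeta=\langle u,\xi^*\rangle$, set

$$F(\xi,s)=\Big(\Phi(\xi),\ \frac L2s+\eta\,\varphi\big(\langle u,\xi\rangle/\zeta\big)\Big). \tag{5.1}$$

Without the constraint, the last component could be cancelled by a negative value of $s$. On $C$ it is at least $\eta$ as long as $\langle u,\xi\rangle=0$.

**Theorem 5.1** *Let $L,M,R>0$, $k\ge1$ and $n\ge3k+2$, and let $C$ be the half-space of Example 5.1, known to the method. For every method that makes at most $k$ evaluations and outputs a point $x\in C$, there is a mapping satisfying (A1)–(A3) for which*

$$\|F(x)\|\ge\frac1{128}\min\Big\{\frac{LR}{k^{1/2}},\ \frac{\sqrt{LMR^3}}{k^{5/4}},\ MR^2\Big\}. \tag{5.2}$$

*In the derivative-free case, there is an affine mapping satisfying (A1) and (A2) for which $\|F(x)\|\ge LR/(128\sqrt k)$.*

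*Proof* We first verify the assumptions for (5.1). On $[2\delta,16k\delta]$ we have $t-5\delta\le\psi(t)\le t$. By induction, $6k\delta\le\xi_i^*\le16k\delta$ for $i\le2k$. Hence

$$\|\xi^*\|\le16\sqrt2\,k^{3/2}\delta\le R,\qquad \zeta\ge6k^{3/2}\delta=R/4.$$

Since $\varphi(1)=0$, the point $(\xi^*,0)$ lies in $S$, and (A1) holds.

The sum in the definition of $\Phi$ is a $\rho$-Lipschitz function of $\xi$. So $\Phi$ is $2\nu$-Lipschitz and strongly monotone with modulus $\nu/(4k)$. As $|\varphi'|\le2$, the function $\eta\varphi(\langle u,\xi\rangle/\zeta)$ has Lipschitz constant at most $8\eta/R\le\sqrt{\nu L/(2k)}$. For two points $x,x'$, put $\alpha=\|\xi-\xi'\|$ and $\beta=|s-s'|$. Then

$$\langle F(x)-F(x'),x-x'\rangle\ge\frac{\nu}{4k}\alpha^2+\frac L2\beta^2-\sqrt{\frac{\nu L}{2k}}\,\alpha\beta\ge0.$$

The Lipschitz constant of $F$ is at most $\max\{2\nu,L/2\}+\sqrt{\nu L/2}\le L$. Thus (A2) holds.

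For $M<\infty$, $\psi'$ is $1/(2\delta)$-Lipschitz and $|\varphi''|\le4$. So $F'$ has Lipschitz constant at most $\nu/(2\delta)+64\eta/R^2\le M$, which is (A3).

We now choose the vectors $e_i$ while the method runs. After receiving the $j$th query, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $\xi$-parts of the first $j$ queries. After receiving the output, choose $e_{k+1},\dots,e_{2k}$ orthogonal to $e_1,\dots,e_k$ and to the $\xi$-parts of all queries and of the output. This is possible because $d\ge3k+1$.

At the $j$th query we then have $\xi_i=0$ for $i\ge j$, and $\langle u,\xi\rangle=0$. Since $\psi(0)=0$, the value of $F$ there depends only on $e_1,\dots,e_j$. For $M<\infty$ the same is true of $F'$, because $\psi'(0)=\varphi'(0)=0$. Each answer can therefore be given when it is requested, and it agrees with the final mapping.

At the output, $\langle u,\xi\rangle=0$ and $s\ge0$. Hence the last component of $F$ is at least $\eta$. Substituting $\nu$ and $\delta$ into $\eta$ gives both assertions. □

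The next example concerns projections onto sections of $C$.

**Example 5.2** Fix $k,q\ge0$, put $T=k+2$, and take $d\ge T(q+2)$. Let $P$ be the orthogonal projector of $\mathbb R^d\times\mathbb R^d$ onto the first factor, and let $F(x)=LPx$. Take orthonormal vectors $u_1,\dots,u_T$ in the first factor and $t_1,\dots,t_T$ in the second. Define

$$g_i=u_{i+1}-u_i+t_i+t_{i+1}\quad(i<T),\qquad g_T=t_T-u_T.$$

These vectors are mutually orthogonal. With $\beta=R/(2\sqrt T)$, set

$$x^0=\beta u_1,\qquad V=\operatorname{span}\{g_1,\dots,g_T\},\qquad C=x^0+V.$$

**Theorem 5.2** *Let $F$ be the mapping of Example 5.2, known to the method. For every method that accesses $C$ through at most $k$ projections with $q$ cuts, there is an affine subspace $C$ satisfying (A1) such that the output $x$ either lies outside $C$ or satisfies*

$$\|F(x)\|\ge\frac{LR}{2(k+2)}.$$

*Proof* The point $x^*=x^0+\beta\sum_ig_i$ satisfies $Px^*=0$ and $\|x^*-x^0\|\le2\beta\sqrt T=R$. So (A1) holds.

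Consider a query with point $y$ and a set $\Pi$ with normals $a_1,\dots,a_q$. Its answer is $P_C[y]+h$, where $h$ is the shortest vector in $V$ such that $P_C[y]+h\in\Pi$, if such a vector exists. Projecting $h\in V$ onto $\operatorname{span}\{P_V[a_1],\dots,P_V[a_q]\}$ preserves every $\langle a_l,h\rangle$ and does not increase $\|h\|$. Hence the answer, including a report of emptiness, is determined by the query and the vectors $P_V[y-x^0]$ and $P_V[a_l]$.

Fix $u_1$ and $t_1$ in advance. After receiving the $j$th query, choose $u_{j+1}$ and $t_{j+1}$ orthogonal to their predecessors and to the points and normals of the first $j$ queries. After receiving the output $x$, choose $u_T$ and $t_T$ orthogonal to their predecessors, to all query data and to $x$. The dimension $d$ is large enough for this.

For $i>j$, the vector $g_i$ is then orthogonal to $x^0$ and to the data of the $j$th query. Since the $g_i$ are mutually orthogonal, the $j$th answer depends only on $g_1,\dots,g_j$, which have already been chosen.

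Suppose that $x\in C$. Since $x-x^0$ is orthogonal to $g_T$, it lies in the span of $g_1,\dots,g_{T-1}$. These vectors are orthogonal to $\sum_iu_i$, so $\langle Px,\sum_iu_i\rangle=\beta$. Therefore $\|F(x)\|\ge L\beta/\sqrt T=LR/(2T)$. □

Combining these results proves the table of Sect. 1.

**Corollary 5.1** *Fix $q\ge0$ and let $0<128\varepsilon<\min\{LR,MR^2\}$. Consider deterministic methods that use evaluations and projections with $q$ cuts, and that find an $\varepsilon$-solution of every problem satisfying (A1)–(A3), in every dimension. Up to absolute constant factors, the least worst-case numbers of evaluations and projections are*

$$\min\left\{\Big(\frac{LR}{\varepsilon}\Big)^2,\Big(\frac{LMR^3}{\varepsilon^2}\Big)^{2/5}\right\}\qquad\text{and}\qquad\frac{LR}{\varepsilon},$$

*and Algorithm 3.2 attains both. The same holds in the derivative-free case, with $M=\infty$.*

*Proof* The upper bounds are Theorem 4.1. For $k=1$, the right-hand side of (5.2) exceeds $\varepsilon$, so one evaluation is not enough. For general $k$, its third entry exceeds $128\varepsilon$, so one of the first two must be at most $128\varepsilon$. This is the lower bound on evaluations.

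The mapping of Example 5.2 satisfies (A2) and (A3). By Theorem 5.2, at least $LR/(2\varepsilon)-2\ge LR/(4\varepsilon)$ projections are needed. □

**Remark 5.1** A restriction on $\varepsilon$ in terms of $MR^2$ is unavoidable in the lower bound on evaluations. If $C$ is known, one evaluation at $x^0$ allows us to minimize $\|\ell_{x^0}\|$ over the points of $C$ within distance $R$ of $x^0$. On that set $\|F-\ell_{x^0}\|\le MR^2/2$, so the minimizer is an $MR^2$-solution. Likewise, Theorem 5.2 needs the dimension to be large compared with $q$, since one projection with $d$ cuts solves Example 5.2.

Our last example shows that Alg-MP itself does not realize the saving that the Jacobian makes possible.

**Example 5.3** Let $F(x)=LPx$ on $\mathbb R^3$, where $P=\operatorname{diag}(1,1,0)$. For $0<a<1$, let $C$ be the plane with orthonormal basis $(1,0,0)$ and $(0,a,\sqrt{1-a^2})$. Then $S=\{0\}$.

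**Proposition 5.1** *Fix $L,R>0$ and the parameters of Alg-MP. Let it use $G_j=F'(x^j)$ and solve its linear systems exactly. For every sufficiently large $k$, Example 5.3 with $a^2=1/(20k)$ has a starting point $x^0\in C$, $\|x^0\|\le R$, such that*

$$\|F(x^j)\|\ge\frac{LR}{18\sqrt k}\qquad(0\le j\le k).$$

*Proof* At an iterate $x\ne0$, the linear system gives $\bar x=x-(1-\theta)Px$, where $\theta=\mu/(L+\mu)$. Note that $\theta$ is a positive increasing function of $\|Px\|$. Since $F(\bar x)=\mu(x-\bar x)$, the line search of [14] accepts $y=\bar x$. The hyperplane is $H=\{z\mid\langle Px,z\rangle=\theta\|Px\|^2\}$.

Write $Px=(u_1,u_2,0)$, so that $x$ has coordinates $(u_1,u_2/a)$ in $C$. The projection onto $C\cap H$ gives

$$u^+=u-\frac{(1-\theta)\|u\|^2}{u_1^2+a^2u_2^2}\,(u_1,a^2u_2),\qquad\langle u^+,u\rangle=\theta\|u\|^2. \tag{5.3}$$

Put $h=u_1/u_2$, and let $\mathcal U$ be the region $0<u_2\le aR/2$, $1/3\le|h|\le3$. As $a\to0$, we have, uniformly on $\mathcal U$,

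$$\theta\to0,\qquad h^+=-1/h+o(1),\qquad1-10a^2\le u_2^+/u_2\le1. \tag{5.4}$$

Let $a$ be small, $u\in\mathcal U$ and $h\in[1/2,2]$. Then $u^+\in\mathcal U$ and $h^+<0$. The second identity in (5.3) reads $1+hh^+=\theta(1+h^2)u_2/u_2^+$. Subtracting the same identity for the following iteration gives

$$|h^+|(h^{++}-h)=\theta(1+h^2)\frac{u_2}{u_2^+}-\theta^+\big(1+(h^+)^2\big)\frac{u_2^+}{u_2^{++}}.$$

If $h=2$, then $\|u^+\|<\|u\|$ and so $\theta^+<\theta$. By (5.4), the right-hand side is positive. If $h=1/2$, then $\theta^+>\theta$ and the right-hand side is negative. Thus two iterations send $h=2$ above $2$ and $h=1/2$ below $1/2$, for every $u_2\in(0,aR/2]$.

Start with $u_2=aR/2$ and $h_0\in I_0=[1/2,2]$. Suppose that $I_j$ is a closed interval of starting values on which $h_0,h_2,\dots,h_{2j}$ all lie in $[1/2,2]$, and that $h_{2j}$ maps $I_j$ onto $[1/2,2]$. Then $h_{2j+2}$ is continuous on $I_j$ and takes values below $1/2$ and above $2$. So it maps some closed subinterval $I_{j+1}$ onto $[1/2,2]$.

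Choose $h_0\in\bigcap_jI_j$. Then all iterates stay in $\mathcal U$, and $\|x^0\|^2\le a^2R^2+R^2/4\le R^2$. For $j\le k$, (5.4) yields

$$\|F(x^j)\|\ge\tfrac12LaR(1-10a^2)^k\ge\tfrac14LaR\ge\frac{LR}{18\sqrt k}.\qquad\square$$
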